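# Optimal sequential detection of a change-point in a nonlinear model with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear regression with $q$ parameters is monitored in real time. The regressors form an arbitrary exogenous sequence, and the parameter need not be identifiable. We construct a least squares test whose type I error probability is at most $\alpha$ for every historical sample size and an infinite horizon, and we determine how much information is needed to detect a change within $d$ observations. For a change at the start of the monitoring, the minimax amount is $2\log\log d$ if the regression function is polynomial in the parameter, $2(q+1)\log\log d$ if it is analytic, and $(q/s)\log d$ if it is of class $C^s$. A change after $k^0$ observations costs a further $2\log(1+k^0/d)$, up to a term of order $\log\log\min(k^0,d)$. For late changes, the test is optimal for each individual model and design, at almost every change-point, even against procedures that know the parameters. The main tool is a sharp law of the iterated logarithm for the likelihood ratio, valid for all designs. A second test requires no moment of the errors.

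## 1. Introduction

We want to know how early a change can be detected in the model $Y_i=f(x_i;\beta_i)+\varepsilon_i$, and what the nonlinearity of $f$ costs. In growth and compartmental models the regressor is often a time or a dose, so its values need not be stationary, and the information matrix can be singular. We therefore impose no ergodicity or identifiability condition.

In the *a posteriori* problem, all data are available before testing. Dümbgen and Spokoiny (2001) showed how to calibrate tests over windows of all lengths, and Fryzlewicz (2024) treats linear models with a general design by inverting such tests.

For the *sequential* problem we use the framework of Chu et al. (1996), with $m$ historical observations. Horváth et al. (2004) monitor a linear model by a weighted CUSUM of residuals, and Hušková and Kirch (2012) bootstrap it. Our starting point is Ciuperca (2012), who extends both methods to nonlinear models. She assumes that averages over the regressors converge and that the information matrix is invertible. Her consistency result concerns changes which occur after $O(m)$ observations and alter $\mathbb E f(X;\beta)$. Estimating functions remove the last restriction in regular models (Kirch and Weber, 2018).

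The delays of these CUSUM procedures are polynomial in $m$ (see Aue and Horváth, 2004). For a change in the mean, logarithmic delays of optimal order are obtained by Yu et al. (2023) and Bastian and Kutta (2025). Lai and Xing (2010) and Saha and Ramdas (2026) treat unknown laws before and after the change, for observations identically distributed within each regime. Bastian et al. (2026) monitor a nonparametric regression with stationary regressors, and detect a fixed change at time $n$ with any delay of larger order than $\log^2n$.

For an arbitrary design, the difficulty is to control the likelihood ratio uniformly in time. Covering the parameter set gives a bound of order $q\log n$ (Russo and Van Roy, 2013). Bounds of order $\log\log n$ are known for some singular models with i.i.d. data (Gassiat and van Handel, 2013). At a fixed sample size, Chardon et al. (2026) study the worst design in logistic regression.

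Here we find the exact almost sure growth of the likelihood ratio over all designs, and deduce optimal detection thresholds. Let $\Delta$ be the sum of the squared changes of the regression function over the first $d$ observations after the change, in units of the error variance. For a change at the start of the monitoring, the minimax thresholds are the following.

| Dependence of $f$ on $\beta\in\mathbb R^q$ | Threshold for $\Delta$ |
|---|---|
| linear or polynomial | $2\log\log d$ |
| analytic | $2(q+1)\log\log d$ |
| of class $C^s$ | $(q/s)\log d$ |

For a normal mean, the first line goes back to Farrell (1964). To our knowledge the other two are new. For the class $C^s$, which includes the $C^2$ models of Ciuperca (2012), we obtain the exact first-order threshold at every position of the change. For the other two classes, one intermediate range of positions is determined only up to a constant factor.

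Section 2 gives the assumptions. Section 3 presents the least squares test and its optimality, and Section 4 a test for errors of arbitrary law. Section 5 contains examples. The proofs are in Section 6, and the lemmas which they use are in the Appendix.

## 2. Model and notations

We observe
$$Y_i=f(x_i;\beta_i)+\varepsilon_i,\qquad i=1,\dots,m,m+1,\dots,$$
where $m\ge1$, the $x_i$ belong to an arbitrary set, and $\beta_i\in\Theta$. After rescaling, $\Theta$ is a closed subset of $Q=[-1,1]^q$. We test
$$H_0:\ \beta_i=\beta^0\ \text{ for all } i$$
against
$$H_1:\ \exists k^0\ge0\ \text{ such that }\ \beta_i=\beta^0\text{ for }i\le m+k^0,\quad \beta_i=\beta^1\text{ for }i>m+k^0 .$$
The values $\beta^0,\beta^1,k^0$ are unknown. A test is a stopping time $\tau$, counted from observation $m$. It has level $\alpha$ if $\mathbb P[\tau<\infty]\le\alpha$ under $H_0$. We write $f_i(\beta)=f(x_i;\beta)$ and $\mathbf f(\beta)=(f_i(\beta))_i$.

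**(A1)** The errors are independent and $\mathbb E e^{\lambda\varepsilon_i}\le e^{\lambda^2/2}$ for all real $\lambda$.

**(A2)** The design $(x_i)$ is deterministic. It need not be known in advance. A random design independent of the errors is covered by conditioning.

**(A3)** All the functions $f(x;\cdot):Q\to\mathbb R$ belong to one of the following classes, each equipped with a norm $M$.

- **(P)** Polynomials of degree at most $L_0\ge1$ in each variable, with $M(g)=\sup_Q|g|$.
- **(H)** Functions with a bounded holomorphic extension to a fixed bounded connected open set $\Omega\subset\mathbb C^q$ containing $Q$, with $M(g)=\sup_\Omega|g|$.
- **(C$_s$)** Functions of class $C^s$, for an integer $s\ge1$, with $M(g)=\max_{|\nu|\le s}\sup_Q|\partial^\nu g|$.

No regularity in $x$ is required, and $M(f_i)$ may be unbounded in $i$. Observation $i$ receives a known deterministic weight $w_i\ge\max(1,M(f_i)^2)$. For a window $I$, that is, an interval of integers, put
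$$w(I)=\sum_{i\in I}w_i,\qquad \langle u,v\rangle_I=\sum_{i\in I}u_iv_i,\qquad \|u\|_I^2=\langle u,u\rangle_I .$$
Let $H_n=w((0,n])$ and $t_k=w((m,m+k])$. With $\ell(t)=\log\log(t+16)$, define for $t\ge1$
$$\chi(t)=\begin{cases}\ell(t)&\text{in class (P)},\\ (q+1)\,\ell(t)&\text{in class (H)},\\ \frac{q}{2s}\log t+\ell(t)&\text{in class (C}_s).\end{cases}$$
This function is increasing and satisfies
$$\chi\ge\ell\ge1,\qquad \chi(at)\le\chi(t)+C\log a\quad(a,t\ge1).\tag{1}$$

We fix $\alpha\in(0,1)$ and an arbitrarily small $\eta\in(0,1]$. Unless stated otherwise, constants $C$ depend only on the class and on the fixed numbers $\eta,\alpha,\delta$. They do not depend on $f$, the design, $m$ or the parameters.

We use the classical theorems of Bernstein and Jackson (see Timan, 1963) in the following form. For $g$ in the class and $T\ge1$, there is a real polynomial $P$, of degree at most $L(T)$ in each variable, such that
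$$\sup_Q|g-P|\le M(g)/T,\qquad L(T)=L_0,\quad C\log(eT),\quad CT^{1/s}\tag{2}$$
in the classes (P), (H), (C$_s$) respectively.

## 3. Test by least squares

Assumptions (A1)–(A3) hold throughout this section. For a window $I$, let
$$S_I(\beta)=\|Y-\mathbf f(\beta)\|_I^2,\qquad G_I(\beta)=S_I(\beta)-\min_{\beta'\in\Theta}S_I(\beta').$$
For standard normal errors, $G_I(\beta)$ is the likelihood ratio statistic. Under $H_0$,
$$G_I(\beta^0)=\sup_{\beta\in\Theta}\sum_{i\in I}\big(2\varepsilon_ig_i(\beta)-g_i(\beta)^2\big),\qquad g_i=f_i-f_i(\beta^0).\tag{3}$$

### 3.1. Behavior under the null hypothesis

The following inequality replaces the usual linearization of the least squares estimator.

**Proposition 3.1.** *Let $g_i$ be any functions of the class with $M(g_i)\le6\sqrt{w_i}$. For all $y\ge0$,*
$$\mathbb P\Big[\exists n\ge1:\ \sup_{\beta\in Q}\sum_{i\le n}\big(2\varepsilon_ig_i(\beta)-g_i(\beta)^2\big)>(2+\eta)\big(\chi(H_n)+y\big)\Big]\le Ce^{-y}.$$

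It gives a law of the iterated logarithm whose constant cannot be improved.

**Theorem 3.1.** *Under $H_0$, for every model and every design,*
$$\limsup_{n\to\infty}\frac{G_{(0,n]}(\beta^0)}{2\chi(H_n)}\le1\qquad\text{a.s.}$$
*In each class there are a model and a design, with $w_i=1$ and standard normal errors, for which equality holds almost surely.*

For example, if the $f_i$ are uniformly bounded on $\Omega$, the likelihood ratio statistic grows at most like $2(q+1)\log\log n$, whatever the singularities of the model.

Let $\mathcal I_k$ consist of the windows $(0,n]$ with $1\le n\le m+k$, and the windows $(m+j,m+l]$ with $0\le j<l\le k$. For the former, set $h(I)=\chi(w(I))$. For the latter, set
$$h(I)=\log\frac{t_l}{w(I)}+\chi(w(I))+(q+2)\,\ell\big(t_j\wedge w(I)\big).\tag{4}$$

**Theorem 3.2.** *There is $C_0\ge1$, depending only on the class and on $\eta$, such that under $H_0$, for all $y\ge0$,*
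$$\mathbb P\Big[\exists I\in\textstyle\bigcup_k\mathcal I_k:\ G_I(\beta^0)>(2+\eta)(h(I)+y)\Big]\le C_0e^{-y}.$$

We stop as soon as no parameter is compatible with all the windows. This principle is also used by Fryzlewicz (2024) and Shekhar and Ramdas (2024). Our contribution is the boundary (4).

**Corollary 3.1.** *Let $c_\alpha=\log(C_0/\alpha)$ and*
$$\Gamma(m,k)=\min_{\beta\in\Theta}\max_{I\in\mathcal I_k}\Big[\frac{G_I(\beta)}{2+\eta}-h(I)\Big],\qquad \hat\tau_m=\inf\{k\ge1:\Gamma(m,k)>c_\alpha\}.$$
*Then $\hat\tau_m$ has level $\alpha$ for every model of the class, every design and every $m$.*

The residual CUSUM does not have this property. Take $f(x;\beta)=x\beta$, with $x_i=1$ for $i\le m$ and $x_i=K$ afterwards. The sum of the first $m$ new residuals has asymptotic variance $(1+K^2)m$, so a false alarm is nearly certain when $K$ is large.

### 3.2. Behavior under the alternative hypothesis

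Fix a delay $d\ge1$, and put
$$I_0=(0,m+k^0],\qquad I_1=(m+k^0,m+k^0+d],\qquad B(I)=(2+\eta)(h(I)+c_\alpha).$$
We measure the change by
$$\Delta=\|\mathbf f(\beta^1)-\mathbf f(\beta^0)\|^2_{I_1},\qquad \Lambda=\min_{\beta\in\Theta}\Big\{\|\mathbf f(\beta^0)-\mathbf f(\beta)\|^2_{I_0}+\|\mathbf f(\beta^1)-\mathbf f(\beta)\|^2_{I_1}\Big\}.$$
Thus $\Lambda$ is the squared distance from the true mean to the null hypothesis. For normal errors, no test has power tending to one while $\Lambda$ stays bounded. We also define the extrapolation error
$$r_C=\sup\Big\{\|\mathbf f(\beta)-\mathbf f(\beta^0)\|_{I_1}:\ \beta\in\Theta,\ \|\mathbf f(\beta)-\mathbf f(\beta^0)\|^2_{I_0}\le C\chi(w(I_0))\Big\}.$$
It is small when the past determines the old regression function on $I_1$, even if it does not determine $\beta^0$.

**Theorem 3.3.** *For every $\delta\in(0,1)$ there is $C$ such that, under $H_1$, each of the following conditions implies $\mathbb P[\hat\tau_m\le k^0+d]\ge1-\delta$:*

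*(i) $\sqrt\Lambda\ge\sqrt{B(I_1)}+C\sqrt{\chi(H_{m+k^0+d})}$;*

*(ii) $\sqrt\Delta\ge\sqrt{B(I_1)}+C(1+r_C)$.*

### 3.3. Optimality

The minimax threshold is
$$\Delta^\star=2\log(1+k^0/d)+2\chi(d).$$
In the next theorem, we consider sequences of problems in which the design, $m$, $k^0$, $d$ and $\beta^1$ may vary.

**Theorem 3.4.** *(a) Let the weights equal a fixed constant, and let $d\to\infty$. Suppose that $r_C^2=o(\Delta^\star)$ for every $C$, and that*
$$\ell(k^0\wedge d)=o(\Delta^\star).\tag{5}$$
*If $\Delta\ge(1+\eta)\Delta^\star$, then $\mathbb P[\hat\tau_m\le k^0+d]\to1$.*

*(b) Let the errors be standard normal, $\theta\in(0,1)$ and $\kappa\ge0$. In each class there are a model with $w_i=1$, a parameter $\beta^0$ and a sequence of designs with the following property. For any tests $\tau$ of level $\alpha$ under $\beta^0$, there are alternatives with*
$$d\to\infty,\qquad r_C\to0\ \text{ for every }C,\qquad \frac{\log(1+k^0/d)}{\chi(d)}\to\kappa,\qquad \Delta\sim\theta\Delta^\star,$$
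*such that $\limsup\mathbb P[\tau\le k^0+d]\le\alpha$. When $\kappa=0$, one can take $k^0=0$.*

Condition (5) always holds in class (C$_s$). For $C^2$ models, the threshold is therefore $2\log(1+k^0/d)+(q/2)\log d$. In classes (P) and (H), condition (5) holds for early changes, where $\ell(k^0)=o(\ell(d))$, and for late changes, where $\ell(d)=o(\log(1+k^0/d))$. Between these ranges, our upper and lower bounds differ by a factor depending only on $q$.

For late changes, optimality holds for each given model and design, with no condition on $r_C$.

**Theorem 3.5.** *Fix a model, $m$, $\beta^0$, and any design with $H_n=O(n)$. Let $N\to\infty$ and $d=d_N\le N$, with $\chi(d)=o(\log(N/d))$. Let $\delta\in(0,1)$.*

*(a) For all but $o(N)$ of the change-points $k^0<N$, and all $\beta^1\in\Theta$,*
$$\Delta\ge(2+2\eta)\log(N/d)\quad\Longrightarrow\quad\mathbb P[\hat\tau_m\le k^0+d]\ge1-\delta.$$

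*(b) Let the errors be standard normal. Let $\tau$ be any test of level $\alpha$ under $\beta^0$, possibly designed with knowledge of $N$, $d$, the design and the parameters. For all but $o(N)$ of the change-points $k^0<N$, and all $\beta^1\in\Theta$,*
$$\Delta\le(2-\eta)\log(N/d)\quad\Longrightarrow\quad\mathbb P[\tau\le k^0+d]\le\alpha+\delta.$$

For analytic models, this covers all delays up to $N/(\log N)^{\omega_N}$, where $\omega_N\to\infty$ arbitrarily slowly.

**Remark 1.** We have not optimized $C_0$ numerically. For normal errors, a finite horizon and a design fixed in advance, one can use for each $\beta$ the $(1-\alpha)$ quantile, under $\beta$, of the maximum appearing in $\Gamma$. This is a parametric bootstrap. By Theorem 3.2 these quantiles are at most $c_\alpha$, so all the delay bounds remain valid.

**Remark 2.** Assumption (A2) excludes regressors that depend on past errors. For such regressors, logarithmic losses already occur in linear models (Lai and Wei, 1982).

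## 4. Test without moment conditions

We now replace (A1) by the following assumption.

**(A1\*)** The errors are i.i.d., with an arbitrary unknown law, and the weights equal a constant $W$.

Since the design is arbitrary, the condition on the weights can be enforced by discarding the observations with $M(f_i)^2>W$. The location of the errors becomes a nuisance parameter $\zeta\in\mathbb R$. Define
$$G_I^*(\beta,\zeta)=\sup_v\sum_{i\in I}\Big[2v_i\tanh\big(Y_i-f_i(\beta)-\zeta\big)-v_i^2\Big],$$
where $v_i=a\,(f_i(\beta')-f_i(\beta))+a'$ and $(\beta',a,a')$ ranges over $\Theta\times[-1,1]^2$. Let $h^*$ be the function $h$ computed with $q+2$ in place of $q$, and let
$$\hat\tau_m^*=\inf\Big\{k\ge1:\ \inf_{\beta\in\Theta,\ \zeta\in\mathbb R}\ \max_{I\in\mathcal I_k}\big[G_I^*(\beta,\zeta)/3-h^*(I)\big]>c^*_\alpha\Big\}.$$
Let $\Lambda^*$ be defined like $\Lambda$, with $\mathbf f(\beta)+\zeta$ in place of $\mathbf f(\beta)$ and the minimum taken over $(\beta,\zeta)$.

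**Theorem 4.1.** *Suppose that* (A1\*), (A2) *and* (A3) *hold.*

*(a) There is $c_\alpha^*$, depending only on the class and on $\alpha$, such that $\hat\tau_m^*$ has level $\alpha$ for every error law, model, design and $m$.*

*(b) For $\delta\in(0,1)$ there are $C$ and $m_0$, depending also on $W$ and on the error law, such that under $H_1$, for $m\ge m_0$,*
$$\Lambda^*\ge C\big[\log(1+k^0/d)+\chi(m+k^0+d)\big]\quad\Longrightarrow\quad\mathbb P[\hat\tau_m^*\le k^0+d]\ge1-\delta .$$

## 5. Examples

We return to the two models of Ciuperca (2012), with $\beta=(b_1,b_2)$ in a compact rectangle.

### 5.1. Growth model

Let $f(x;\beta)=b_1-e^{-b_2x}$, with $b_2$ bounded below by a positive number, and let the sampling times $x_i\ge0$ be arbitrary. The model is in class (H) with constant weights, so all our upper bounds and Theorem 3.5 apply. This includes $x_i=i$, for which $b_2$ cannot be estimated consistently and the limiting information matrix is singular.

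### 5.2. Compartmental model

Let $f(x;\beta)=b_1e^{-b_1x}+b_2e^{-b_2x}$. This model is in class (H), with $M(f(x;\cdot))\le Ce^{C|x|}$. Its information matrix is singular when $b_1=b_2$. The next result applies to it with normal regressors, including at these singular points.

**Corollary 5.1.** *Assume (A1) and (A3). Let the regressors be i.i.d. and independent of the errors, with $w_i=\max(1,M(f_i)^2)$ integrable. Fix $\beta^0,\beta^1$ with $D=\mathbb E[f(X;\beta^1)-f(X;\beta^0)]^2>0$. Then, for any $m$, as $k^0\to\infty$,*
$$\mathbb P\Big[\hat\tau_m\le k^0+\big\lceil(2+2\eta)D^{-1}\log k^0\big\rceil\Big]\to1 .$$

Neither $k^0=O(m)$ nor a change in $\mathbb Ef(X;\beta)$ is needed.

## 6. Proofs of the Theorems and Propositions

**Proof of Proposition 3.1.** Choose $\theta<1$ and $\eta'\in(0,1]$ with $\theta(1+\eta/2)>1+\eta'$. For an integer $r\ge1$, consider the finitely many $n$ with $r\le\chi(H_n)<r+1$, and let $N$ be the largest, if there is one. Apply Lemma 7.1 with $H=36H_N$ and $\eta'$. By (1), the set $V$ of that lemma satisfies the assumption of Lemma 7.2 with $K=Ce^{(1+\eta')r}$.

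Lemma 7.2, with $Z(v)=\langle\varepsilon,v\rangle$, bounds the probability that one of these $n$ violates the inequality by
$$C\exp\big\{(1+\eta')r-\theta(1+\eta/2)(r+y)\big\}.$$
The sum over $r$ is at most $Ce^{-y}$. ∎

**Proof of Theorem 3.1.** The upper bound follows from (3) and Proposition 3.1, by letting $y\to\infty$ and then $\eta\to0$.

For the lower bound, take the model of Lemma 7.4, with $\beta^0=0$. Concatenate its blocks for $L_1<L_2<\cdots$, growing so fast that the number $N_r$ of points before block $r$ is $o(\log L_r)$. Fix $0<\theta'<\theta<1$, and take $\lambda^2=2\theta\log J_{L_r}$ in block $r$.

By Lemma 7.5, with probability tending to one, some $\nu$ satisfies $\log\mathcal L_\nu>\theta'\log J_{L_r}$, where $\mathcal L_\nu$ is computed from the errors of that block. Since $|f|\le1$,
$$G_{(0,N_r+d_\nu]}(0)\ge2\log\mathcal L_\nu-\sum_{i\le N_r}(2|\varepsilon_i|+1).$$
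The last sum is almost surely $o(\log J_{L_r})$, and $\chi(N_r+d_\nu)\sim\log J_{L_r}$. Events whose probabilities tend to one occur infinitely often almost surely. The upper limit is therefore at least $\theta'$, for every $\theta'<1$. ∎

**Proof of Theorem 3.2.** We prove the bound for
$$G_I=\sup_{\beta\in Q}\sum_{i\in I}\big(2\varepsilon_ig_i(\beta)-g_i(\beta)^2\big),$$
with any $g_i$ as in Proposition 3.1. That proposition handles the windows $(0,n]$ and $(m,m+l]$. It remains to treat $I=(m+j,m+l]$ with $j\ge1$. Write $w=w(I)$ and $w'=t_j\wedge w$.

*Step 1: cutting the window.* Let $2^\nu\le w'<2^{\nu+1}$ and $a=\lceil t_j2^{-\nu}\rceil$. Let $i(\nu,a)$ be the last index $i$ with $t_i\le a2^\nu$. Since
$$t_j\le a2^\nu<t_j+2^\nu\le t_l,$$
the point $m+i(\nu,a)$ cuts $I$ into a left part $I^-$ of weight at most $w'$, possibly empty, and a right part $I^+$. Moreover,
$$G_I\le G_{I^-}+G_{I^+},\qquad a\le\frac{4t_j}{w'}\le\frac{4t_l}{w},\qquad\log(\nu+1)\le\ell(w')+1 .$$

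*Step 2: union over the cutting points.* Choose $\eta'>0$ and $\theta<1$ with $(2+\eta')\theta^{-2}\le2+\eta/2$. Let $U^-_{\nu,a}$ be the supremum of $[G_{I'}/(2+\eta')-\chi(w(I'))]_+$ over the nonempty windows $I'$ ending at $m+i(\nu,a)$. Define $U^+_{\nu,a}$ in the same way for the windows starting just after this point.

These two variables are independent. Their tails are bounded by $Ce^{-y}$, by Proposition 3.1 applied backwards and forwards in time. Hence $\mathbb P[U^-_{\nu,a}+U^+_{\nu,a}>z]\le Ce^{-\theta z}$. Take $z=\theta^{-2}(\log(a(\nu+1))+y)$, and note that $\sum_{\nu,a}(a(\nu+1))^{-1/\theta}<\infty$. After shifting $y$ by a constant, we find that outside an event of probability $Ce^{-y}$, every such $I$ satisfies
$$G_I\le(2+\eta/2)\Big[\log\frac{t_l}w+\chi(w)+\chi(w')+\ell(w')+y\Big].\tag{6}$$
In classes (P) and (H) we have $\chi+\ell\le(q+2)\ell$, which proves the theorem.

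*Step 3: class (C$_s$).* For $D=2^r$, $r\ge0$, divide $Q$ into at most $CD^{q/(2s)}$ cubes of side at most $D^{-1/(2s)}$. Map one such cube affinely onto $Q$. Then $g_i$, minus its Taylor polynomial of degree $s-1$, has norm at most $C\sqrt{w_i/D}$.

By (2), functions of total weight at most $D$ therefore admit the approximation (8) below, on this cube, with degree $L\le C/\epsilon$. By (9), Lemma 7.1 holds for them with $\ell$ in place of $\chi$. So do Proposition 3.1 and (6), for the supremum over this cube and windows of weight at most $D$.

Apply this version of (6) with $y+\frac q{2s}\log D+2\log(r+1)$ in place of $y$, and sum over the cubes and over $r$. For a given window, choose $r$ with $D/2<w\le D$. Outside an event of probability $Ce^{-y}$, we obtain
$$G_I\le(2+\eta/2)\big[h(I)+2\ell(w)+C+y\big]\le(2+\eta)\big[h(I)+y+C'\big],$$
because $\ell=o(\chi)$ in this class. Another shift of $y$ completes the proof. ∎

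**Proof of Theorem 3.3.** Put $\mu=\mathbf f(\beta^1)-\mathbf f(\beta^0)$. With probability at least $1-\delta$, we have $|\langle\varepsilon,\mu\rangle_{I_1}|\le C\sqrt\Delta$, and the conclusion of Lemma 7.3 holds for $(I_0,\beta^0)$, $(I_1,\beta^1)$ and $(I_1,\beta^0)$. Suppose that, on this event, $\hat\tau_m>k^0+d$. Then some $\beta$ satisfies $G_{I_j}(\beta)\le B(I_j)$ for $j=0,1$.

With $u^j=\mathbf f(\beta^j)-\mathbf f(\beta)$, we have
$$B(I_j)\ge S_{I_j}(\beta)-S_{I_j}(\beta^j)=\|u^j\|^2_{I_j}+2\langle\varepsilon,u^j\rangle_{I_j}.\tag{7}$$
Lemma 7.3 gives $\|u^j\|_{I_j}\le\sqrt{B(I_j)}+C\sqrt{\chi(w(I_j))}$. Also $\sqrt\Lambda\le\|u^0\|_{I_0}+\|u^1\|_{I_1}$ and $B(I_0)\le C\chi(w(I_0))$. This contradicts (i) when its constant is large enough.

For (ii), the bound on $\|u^0\|_{I_0}$ shows that $\|u^0\|_{I_1}\le r_C$. Insert $u^1=\mu+u^0$ in (7), and use $\chi(w(I_1))\le B(I_1)\le\Delta$. We get
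$$B(I_1)\ge\Delta-C(1+r_C)\sqrt\Delta,$$
so $\sqrt\Delta-\sqrt{B(I_1)}\le C(1+r_C)$. Since $r_C$ is nondecreasing in $C$, this contradicts (ii) with a larger constant. ∎

**Proof of Theorem 3.4.** (a) By (1), (4) and (5), $B(I_1)=(1+\eta/2+o(1))\Delta^\star$. Thus condition (ii) of Theorem 3.3 eventually holds, for each $\delta$.

(b) Take the model of Lemma 7.4 and $\beta^0=0$. Repeat the block of length $n_L$ periodically, and set $m=n_L^2$. Let $K=\lceil J_L^\kappa\rceil$ and $\lambda^2=2\theta\log(KJ_L)$. Consider the $KJ_L$ alternatives
$$k^0=in_L,\qquad\beta^1=\beta_\nu,\qquad d=d_\nu,\qquad K-1\le i\le2K-2,\quad\nu\le J_L .$$
Uniformly over them, $\log(1+k^0/d)=\log K+O(1)$, $\chi(d)\sim\log J_L$ and $\Delta=\lambda^2+o(1)$. Since $I_0$ contains at least $n_L$ copies of the block, $r_C^2\le C\chi(m+k^0)/n_L\to0$.

The mean vectors of these alternatives, truncated at time $m+k^0+d$, have disjoint supports for different $i$. They therefore satisfy the assumption of Lemma 7.5. If $\bar{\mathcal L}$ is the average of their likelihood ratios, the average of $\mathbb P[\tau\le k^0+d]$ over the alternatives is at most
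$$\mathbb E_0\big[\bar{\mathcal L}\,\mathbf 1_{\tau<\infty}\big]\le\alpha+\mathbb E_0|\bar{\mathcal L}-1|=\alpha+o(1).$$
At least one alternative has power no larger than this average. ∎

**Proof of Theorem 3.5.** Here constants may depend on the fixed design and on $m$. Put $\varrho=\log(N/d)$, which tends to infinity, and $E_j=(m+j,m+j+d]$.

(a) Since $\sum_{j<N}w(E_j)=O(dN)$, only $o(N)$ indices satisfy $w(E_j)>d\varrho$. Discard them. For the others, (1) and (4) give $B(E_j)\le(2+\eta+o(1))\varrho$. By Theorem 3.3(ii), it suffices to show that $r_C>2$ for only $o(N)$ of the remaining change-points.

Let $j_1<\dots<j_T$ be such change-points in one residue class modulo $d$. Their windows are disjoint. With $g=\mathbf f-\mathbf f(\beta^0)$, there are parameters $\beta_a$ such that
$$\|g(\beta_a)\|^2_{(0,m+j_a]}\le C\log N,\qquad\|g(\beta_a)\|_{E_{j_a}}>2 .$$
We show that $dT=o(N)$, uniformly over the residue classes.

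In class (C$_s$), the assumption gives $d=N^{o(1)}$. On each retained window, $g$ is Lipschitz in $\beta$ with constant $C\sqrt{d\varrho}$. Divide $Q$ into at most $C(d\varrho)^{q/2}$ cubes on which it varies by at most 1. If a cube contains $T'$ of the $\beta_a$, the last of them has norm at least 1 on $T'-1$ earlier windows. Hence $T'\le1+C\log N$, and $dT\le N^{o(1)}$.

In classes (P) and (H), choose an integer $h_a\ge0$ with $1\le2^{-h_a}\|g(\beta_a)\|_{E_{j_a}}\le2$. It takes $O(\log N)$ values. For a common value $h$, the vectors $2^{-h}g(\beta_a)$, truncated after time $m+j_a+d$, are 1-separated and have squared norm $O(\log N)$. Lemma 7.1 gives $T\le(\log N)^{C}$. By considering separately $d\ge\sqrt N$ and $d<\sqrt N$, we see that $\log\log N=o(\varrho)$. Thus $dT=o(N)$.

(b) We use a change of measure, as in Lai (1998). Let $A_j=\{j<\tau\le j+d\}$. Since $\sum_j\mathbb P_0(A_j)\le d$, all but $N/\varrho$ indices satisfy $\mathbb P_0(A_j)\le\varrho e^{-\varrho}$. For a change at such an index, the Neyman–Pearson lemma gives
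$$\mathbb P(A_j)\le\Phi\big(\Phi^{-1}(\varrho e^{-\varrho})+\sqrt\Delta\big),$$
where $\Phi$ is the normal distribution function. This tends to zero uniformly for $\Delta\le(2-\eta)\varrho$, because $\Phi^{-1}(\varrho e^{-\varrho})\sim-\sqrt{2\varrho}$. Finally, $\mathbb P[\tau\le j]=\mathbb P_0[\tau\le j]\le\alpha$. ∎

**Proof of Theorem 4.1.** Let $\zeta^0$ be the unique solution of $\mathbb E\tanh(\varepsilon_1-\zeta^0)=0$, and put $e_i=\varepsilon_i-\zeta^0$.

(a) The variables $\tanh e_i$ satisfy (A1), by Hoeffding's lemma. As functions of $(\beta',a,a')$, the $v_i$ belong to the class of the same type in dimension $q+2$, with norm at most $6\sqrt W$. In class (H), we use the domain $\Omega\times\{|z|<2\}^2$. The proof of Theorem 3.2, with $\eta=1$, therefore applies to $G_I^*(\beta^0,\zeta^0)$.

(b) If $\hat\tau_m^*>k^0+d$, some $(\beta,\zeta)$ satisfies $G^*_{I_j}(\beta,\zeta)\le Ch^*(I_j)$ for $j=0,1$. Put
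$$\phi(u)=\mathbb E\tanh(e_1+u),\qquad U=2\sqrt W+1,\qquad u_i=f_i(\beta^j)-f_i(\beta)+\zeta^0-\zeta\quad(i\in I_j).$$
Note that $\phi(0)=0$ and $\phi'>0$.

Suppose that $\zeta^0-\zeta>U$. Then all $u_i\ge1$. For large $m$, the average of $\tanh(e_i+1)$ over $I_0$ exceeds $\phi(1)/2$ with probability at least $1-\delta/4$. The choice $v_i=\phi(1)/2$ then gives $G_{I_0}^*\ge|I_0|\phi(1)^2/4$, which exceeds $Ch^*(I_0)$ for $m\ge m_0$. The case $\zeta^0-\zeta<-U$ is excluded in the same way.

We may thus assume that $|\zeta-\zeta^0|\le U$, so that $|u_i|\le2U$. Choose $a\in(0,1/U]$ such that $u\phi(u)\ge au^2$ on $[-2U,2U]$. The admissible choice $v=au$ gives
$$G^*_{I_j}\ge a^2\|u\|^2_{I_j}-2aZ(u),\qquad Z(u)=\sum_{i\in I_j}u_i\big[\phi(u_i)-\tanh(e_i+u_i)\big].$$

The map $u\mapsto u\tanh(e+u)$ is Lipschitz on $[-2U,2U]$, with constant $K_0=1+2U$. By Hoeffding's lemma, the process $\lambda u\mapsto\lambda Z(u)/K_0$ satisfies the increment condition of Lemma 7.2. Take $\lambda=a/(2K_0)$, and use Lemma 7.1 with the $q+1$ parameters $(\beta,(\zeta-\zeta^0)/U)$. With probability at least $1-\delta/4$, all these $u$ satisfy
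$$2aZ(u)\le a^2\|u\|^2_{I_j}/2+C\chi(w(I_j)).$$
Consequently, with probability at least $1-\delta$, the absence of an alarm implies
$$\Lambda^*\le C\big[h^*(I_0)+h^*(I_1)\big]\le C'\big[\log(1+k^0/d)+\chi(m+k^0+d)\big].$$
This proves (b) with any larger constant. ∎

**Proof of Corollary 5.1.** Let $d$ be the stated delay. The law of large numbers gives $\Delta=(2+2\eta+o_{\mathbb P}(1))\log k^0$ and $B(I_1)=(2+\eta+o_{\mathbb P}(1))\log k^0$. The functions $(f(X;\beta)-f(X;\beta^0))^2$ are continuous in $\beta$ and have an integrable envelope. The uniform law of large numbers, applied on $I_0$ and on $I_1$, gives $r_C^2=o_{\mathbb P}(d)$. Now apply Theorem 3.3(ii) conditionally on the design. ∎

## 7. Appendix

### 7.1. Lemmas for the upper bounds

The first lemma is the central step. It counts, jointly in time and in the parameter, the distinct mean vectors close to the true one. We make them almost orthogonal by tensor powers, as in the rank bounds of Alon (2003). We then count them by the determinant argument that Russo and Van Roy (2013) use for linear classes.

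**Lemma 7.1.** *Let $g_1,\dots,g_N$ belong to the class, and let $H\ge\max(1,\sum_iM(g_i)^2)$. Put*
$$V=\{(g_1(\beta),\dots,g_n(\beta),0,\dots,0):\ 0\le n\le N,\ \beta\in Q\}\subset\mathbb R^N.$$
*For $0<\epsilon\le1\le R$, every $\epsilon$-separated subset of $\{v\in V:\|v\|\le R\}$ has at most $C(R/\epsilon)^{6q+4}e^{(1+\eta)\chi(H)}$ points.*

**Proof.** Let the points correspond to $(n_a,\beta_a)$, $a\le J$, with $n_1\le\dots\le n_J$. We may assume that $J\ge3$. By (2), there are polynomials $P_i$, of degree at most $L=L(4\sqrt H/\epsilon)\ge1$ in each variable, with
$$\sum_i\sup_Q|g_i-P_i|^2\le\epsilon^2/16.\tag{8}$$
Let $\bar z_a=(P_i(\beta_a))_{i\le N}/(2R)$. Let $z_a$ be the same vector with its coordinates after $n_a$ set to zero. Then
$$\|z_a\|\le1,\qquad\|\bar z_a\|^2\le H,\qquad\|z_a-z_b\|\ge\epsilon':=\epsilon/(4R)\quad(a\ne b).$$

Set $p=\lceil4\epsilon'^{-2}\log J\rceil$, and define
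$$u_a=\frac{(1,z_a)^{\otimes p}}{\|(1,z_a)\|^p},\qquad\bar u_a=\frac{(1,\bar z_a)^{\otimes p}}{\|(1,z_a)\|^p}.$$
These vectors have three properties.

- Since $(1+\|z\|^2)(1+\|z'\|^2)-(1+\langle z,z'\rangle)^2\ge\|z-z'\|^2$, the unit vectors $u_a$ satisfy $\langle u_a,u_b\rangle^2\le(1-\epsilon'^2/4)^p\le1/J$ for $a\ne b$.
- For $a\le b$ we have $\langle z_a,\bar z_b\rangle=\langle z_a,z_b\rangle$, and hence $\langle u_a,\bar u_b\rangle=\langle u_a,u_b\rangle$.
- We have $\|\bar u_a\|^2\le F:=(1+H)^p$. All the $\bar u_a$ lie in the span $E$ of the coefficient vectors of the polynomial map $\beta\mapsto(1,P(\beta)/(2R))^{\otimes p}$, and $\dim E\le(pL+1)^q$.

Let $y_a$ be the orthogonal projection of $u_a$ on $E$, and consider on $E$ the operators $\Sigma_b=\mathrm{Id}+F\sum_{a<b}y_ay_a^t$. The three properties give $\bar u_b^t\Sigma_b\bar u_b\le2F$ and $\langle y_b,\bar u_b\rangle=1$. By the Cauchy–Schwarz inequality, $y_b^t\Sigma_b^{-1}y_b\ge1/(2F)$. Therefore
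$$\det\Sigma_{b+1}=(1+Fy_b^t\Sigma_b^{-1}y_b)\det\Sigma_b\ge\tfrac32\det\Sigma_b,$$
and $(3/2)^J\le\det\Sigma_{J+1}\le(1+JF)^{\dim E}$. Taking logarithms, we obtain
$$\frac J{(\log J)^{q+1}}\le C(R/\epsilon)^{2q+2}L^q\log(H+16).\tag{9}$$
In each class, $L^q\log(H+16)\le C\epsilon^{-q}e^{\chi(H)}$. Since $(\log J)^{q+1}\le CJ^{\eta/(1+\eta)}$, the lemma follows. ∎

The next lemma is a standard chaining argument, arranged so as to keep the exact exponent.

**Lemma 7.2.** *Let $V\subset\mathbb R^N$ contain $0$, and let $K\ge1$. Suppose that, for $0<\epsilon\le1\le R$, the $\epsilon$-separated subsets of $\{v\in V:\|v\|\le R\}$ have at most $K(R/\epsilon)^A$ points. Let $Z$ be a continuous process on $V$, with $Z(0)=0$ and*
$$\mathbb Ee^{\lambda(Z(v)-Z(v'))}\le e^{\lambda^2\|v-v'\|^2/2}\qquad(\lambda\in\mathbb R).$$
*Then, for $\theta\in(0,1)$ and $x\ge0$,*
$$\mathbb P\Big[\sup_{v\in V}\big(2Z(v)-\|v\|^2\big)>x\Big]\le C(A,\theta)\,Ke^{-\theta x/2}.$$

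**Proof.** We may assume that $x\ge\log K$. For an integer $r\ge1$, put $V_r=\{v\in V:r-1\le\|v\|\le r\}$ and $t=x+r^2$. For $h\ge0$, let $T_h$ be a maximal $2^{-h}/t$-separated subset of $V_r$. Then $\log|T_h|\le C(t+h)$.

Link each point of $T_{h+1}$ to a point of $T_h$ at distance at most $2^{-h}/t$. Outside an event of probability $\sum_he^{-t-h}\le2e^{-t}$, the increment of $Z$ along every link of level $h$ is at most $C2^{-h}\sqrt{t+h}/t$. These bounds have a bounded sum. Along a chain, $\|v\|^2$ changes by at most $4r/t\le4$. By continuity, the supremum over $V_r$ then exceeds the maximum over $T_0$ by at most $C$.

For $\theta'=(1+\theta)/2$, we have $\mathbb Ee^{\theta'(Z(v)-\|v\|^2/2)}\le e^{-\theta'(1-\theta')\|v\|^2/2}$. The probability corresponding to $V_r$ is therefore at most
$$2e^{-x-r^2}+CK(rt)^Ae^{-\theta'x/2-\theta'(1-\theta')(r-1)^2/2}.$$
Use $t\le(1+x)r^2$ and sum over $r$. ∎

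**Lemma 7.3.** *Assume (A1)–(A3). Fix a window $I$, $\beta^*\in\Theta$ and $\delta>0$. With probability at least $1-\delta$, every $u=\mathbf f(\beta^*)-\mathbf f(\beta)$, $\beta\in\Theta$, satisfies*
$$|\langle\varepsilon,u\rangle_I|\le C\sqrt{\chi(w(I))}\,(1+\|u\|_I).$$

**Proof.** Put $\chi_I=\chi(w(I))$. Consider the numbers $\lambda=\pm2^{-h}\sqrt{\chi_I}$, with $h$ an integer and $1\le2^h\le6\sqrt{w(I)}$. There are $O(\log(w(I)+16))$ of them. Apply Proposition 3.1 to each family $\lambda u$, with weights $\chi_Iw_i$ and $y=\ell(w(I))+C$. By (1), with probability at least $1-\delta$,
$$2|\lambda|\,|\langle\varepsilon,u\rangle_I|\le C\chi_I+\lambda^2\|u\|_I^2$$
for all these $\lambda$ and $u$. Since $\|u\|_I\le2\sqrt{w(I)}$, we can choose $h$ with $1+\|u\|_I\le2^h<2(1+\|u\|_I)$. ∎

### 7.2. Lemmas for the lower bounds

Write $\beta=(b_1,\dots,b_q)$, and let $\mathbf e$ be the first coordinate vector.

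**Lemma 7.4.** *In each class there is a model with $\Theta=Q$, $M(f(x;\cdot))\le1$ and $f(x;0)=0$, with the following property. For every large integer $L$, there are a block of $n_L$ design points and an integer $J_L$, a fixed power of $L$, with $\log J_L\sim\chi(n_L)$.*

*For any positive $\lambda=O(\sqrt{\log L})$, there are $\beta_\nu\in Q$ and $d_\nu\in[n_L/2,n_L]$, $\nu\le J_L$, such that the vectors $\mu_\nu=(f_i(\beta_\nu)\mathbf 1_{i\le d_\nu})_{i\le n_L}$ satisfy*
$$\max_{\nu,\nu'}\big|\langle\mu_\nu,\mu_{\nu'}\rangle-\lambda^2\mathbf 1_{\nu=\nu'}\big|\to0 .\tag{10}$$

**Proof.** *Class (P).* Take $f(x;\beta)=xb_1$, with $x\in[0,1]$. The block has $2L$ phases of $L^{2L}$ points, and $x=L^{r/2-L}$ in phase $r$. Let $y_r$ be the vector of regressors, set to zero after phase $r$. Then $\|y_r\|^2=L+\dots+L^r$, and the cosine between two distinct $y_r$ is at most $L^{-1/2}$.

For $L<r\le2L$, take the parameter $\lambda\mathbf e/\|y_r\|$ and stop at the end of phase $r$. This gives (10) with $J_L=L$, and $\ell(n_L)\sim\log L$.

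*Class (H).* Choose $\rho$ such that $|\operatorname{Im}b_j|\le\rho$ on $\Omega$, and put $A_L=e^{-\pi\rho(q+1)L}$. Replace each point $x$ of the preceding block by the $L^q$ points $(x,L,a)$, $a\in\{0,\dots,L-1\}^q$. Define
$$f((x,L,a);\beta)=xA_L\sin\big(\pi(Lb_1-a_1)\big)\prod_{j=1}^q\frac{\sin(\pi(Lb_j-a_j))}{\pi(Lb_j-a_j)}.$$
This function is entire in $\beta$ and vanishes at $0$. It is bounded by 1 on $\Omega$, because $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$.

Take $\beta=(a'+u\mathbf e)/L$, with $0<u\le1/2$. The function vanishes there unless $a_j=a_j'$ for all $j\ge2$, in which case it equals
$$x\,\gamma(u)\,\frac u{u+a_1'-a_1},\qquad\gamma(u)=A_L\frac{\sin^2\pi u}{\pi u}\ge A_Lu .$$
The mean vector up to phase $r$ is thus $\gamma(u)\,y_r\otimes(\mathbf 1_{a'}+z)$, where $\mathbf 1_{a'}$ is the coordinate vector of $a'$ and $\|z\|\le Cu$.

For $L<r\le2L$, continuity provides $u$ with $\gamma(u)\|y_r\|=\lambda$. It satisfies $u\le\lambda A_L^{-1}L^{-L/2}$, so $\lambda^2u\to0$. The pairs $(a',r)$ give (10) with $J_L=L^{q+1}$, and again $\ell(n_L)\sim\log L$.

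*Class (C$_s$).* Let $\varphi$ be smooth and supported in $(-1/2,1/2)^q$, with $\varphi(0)>0$ and $M(\varphi)\le1$. A regressor consists of $L$ and of signs $z_a$, $a\in\{1,\dots,L\}^q$. Put
$$f((L,z);\beta)=L^{-s}\sum_az_a\varphi(L\beta-a),\qquad n_L=L^{2s}\lceil\log^2L\rceil .$$
By Hoeffding's inequality for random signs, the block can be chosen so that $|\sum_iz_{i,a}z_{i,a'}|\le C\sqrt{n_L\log L}$ for all $a\ne a'$.

On the segment from $a/L$ to $(a-\mathbf e/2)/L$, choose $\beta_a$ with $\varphi(L\beta_a-a)=\lambda L^s/\sqrt{n_L}$. This is possible because the right side tends to zero. With $d_a=n_L$, we get $\mu_a=\lambda n_L^{-1/2}(z_{i,a})_i$. Thus (10) holds with $J_L=L^q$, and $\chi(n_L)\sim q\log L$. ∎

The last lemma is a truncated second moment argument, of the kind used by Dümbgen and Spokoiny (2001).

**Lemma 7.5.** *Let $\varepsilon$ be standard normal and $J\to\infty$. Let $\mu_1,\dots,\mu_J$ satisfy (10), with $\lambda^2=2\theta\log J$ and $\theta\in(0,1)$. Put $\mathcal L_\nu=\exp(\langle\varepsilon,\mu_\nu\rangle-\|\mu_\nu\|^2/2)$ and $\bar{\mathcal L}=J^{-1}\sum_\nu\mathcal L_\nu$. Then $\mathbb E|\bar{\mathcal L}-1|\to0$, and $\mathbb P[\max_\nu\mathcal L_\nu>J^{\theta'}]\to1$ for every $\theta'<\theta$.*

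**Proof.** Under the measure with density $\mathcal L_\nu$, the variable $\log\mathcal L_\nu$ is normal, with mean $\|\mu_\nu\|^2/2$ and variance $\|\mu_\nu\|^2$. So $\log\mathcal L_\nu/\log J\to\theta$ in probability under that measure, uniformly in $\nu$.

Take $\theta''\in(\theta,1)$, and let $\tilde{\mathcal L}$ be the average of the $\mathcal L_\nu\mathbf 1\{\mathcal L_\nu\le J^{\theta''}\}$. Then $\mathbb E\tilde{\mathcal L}\to1$ and
$$\mathbb E\tilde{\mathcal L}^2\le J^{\theta''-1}+\max_{\nu\ne\nu'}e^{\langle\mu_\nu,\mu_{\nu'}\rangle}\to1 .$$
Since $\bar{\mathcal L}\ge\tilde{\mathcal L}$ and $\mathbb E\bar{\mathcal L}=1$, the first assertion follows.

The average of the $\mathcal L_\nu\mathbf 1\{\mathcal L_\nu\le J^{\theta'}\}$ has expectation tending to zero. It equals $\bar{\mathcal L}$ on the event $\{\max_\nu\mathcal L_\nu\le J^{\theta'}\}$, so the probability of this event tends to zero. ∎
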